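# The Cost of Depth in Recurrent Part-Whole Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Zhigulin and Seung showed that a symmetric two-layer network can suppress parts that do not belong to a detected whole and fill in those that are missing. We determine how far this extends when parts have parts of their own. Wholes are trees of depth $d$ with $k$ parts per feature, and a nonnegative stimulus drives the lowest level. As in the original model, synaptic strengths are set level by level, independently of which wholes are stored. We construct parameters that achieve both computations at every depth, and prove that all such parameters are close to instability. The smallest possible relaxation time is $k^{(d-1)(d+2)}$, up to a factor $2^{O(d)}$. It is thus bounded for two layers, of order $k^4$ for three, and of order $k^{10}$ for four. Interlayer inhibition must vanish except between the top two layers. Even for arbitrary symmetric synapses tailored to the stored wholes, enforcement with nondegenerate recognition requires a worst-case relaxation time of order at least $k^d/d$, unless the top layer is connected directly to the bottom.

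---

A letter is a part of a word, but it is also a whole made of strokes. Jain, Zhigulin and Seung [4] proposed that such relationships are stored in bidirectional synapses. For one layer of parts and one layer of wholes, they used the theory of permitted and forbidden sets [2] to establish *enforcement*, the suppression of parts foreign to the detected whole, and *completion*, the activation of all its parts. Their version of the interactive activation model [7] has three layers, but its strokes receive no feedback. It is natural to ask whether the guarantees survive when every layer is coupled in both directions.

Related work does not settle this question. Permitted sets have been studied for lateral inhibition in one layer [9] and for symmetric networks without a layer structure [1]. Krotov [5] gave energy functions for associative memories of any depth, which ensure convergence but not enforcement. Lynch and Mallmann-Trenn [6] studied the recognition and learning of $k$-ary hierarchies in feedforward threshold networks. Innocenti et al. [3] found that predictive coding networks become ill-conditioned with depth, at initialization and during training.

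Here we show that the guarantees of [4] extend to every depth, at the price of very slow dynamics. The lower bound follows from the required computations, so no choice of the model's parameters avoids it. Its exponent of $k$ matches that of our construction.

# 1 Network model

Fix $d\ge1$ and $k\ge2$. A *hierarchy* is a finite set of features arranged in levels $0,\dots,d$. Features on level $0$ are *wholes*, and those on level $d$ are *leaves*. Each feature on a level $l<d$ has exactly $k$ parts, all on level $l+1$. We assume that a whole $a$ and its descendants form a tree $T_a$, with $k^l$ distinct features on level $l$. Every feature lies in some tree, and different trees may share features freely. Features outside the tree under discussion are called *foreign*.

There is one neuron per feature, with activity $x_v\ge0$ obeying

$$\dot x_v+x_v=\Big[\sum_u W_{vu}x_u+B_v\Big]^+. \tag{1}$$

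A *stimulus* is a vector $B\ge0$ supported on the leaves. The matrix $W$ is symmetric. Distinct neurons on level $l$ inhibit each other with strength $\beta_l>0$. A neuron on level $l-1$ excites its parts with strength $\gamma_l>0$, and inhibits the rest of level $l$ with strength $\sigma_l\ge0$. There are no other synapses. The case $d=1$ is the model of [4].

Put $Q=I-W$, and write $Q_S$ for its principal submatrix on a set $S$. When the active set is $T_a$, the slowest mode has the *relaxation time*

$$\tau=1/\lambda_{\min}(Q_{T_a}).$$

We call the parameters *admissible* if $Q_{T_a}$ is positive definite and the following hold for every hierarchy with the given $d$ and $k$, every stimulus, and every stable steady state in which a whole $a$ is active.

- **Enforcement.** No neuron outside $T_a$ is active.
- **Completion.** Every neuron in $T_a$ is active.

The parameters are thus chosen before the hierarchy. The same is true of the enforcement and completion conditions in [4].

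# 2 Enforcement and completion at every level

Admissible parameters exist for all $d$ and $k$, with

$$\tau\le (d+1)(d+2)\,64^d\,k^{(d-1)(d+2)}. \tag{2}$$

For these parameters activity never diverges. Moreover, any nonzero stimulus confined to the leaves of $T_a$ has a stable steady state with active set $T_a$. These statements are Theorems 1–3 of the Appendix.

The construction iterates a mechanism of [4], in which feedback from a whole offsets the lateral inhibition among its parts. We tune the levels above $l$ so close to instability that one collective mode dominates their response. They then act on level $l$ like a single whole-detector with $k^l$ parts. Level $l$ is tuned in turn, so that it can join this collective mode and control the next level.

# 3 Failure of interlayer inhibition

With two layers, enforcement can be obtained simply by letting wholes inhibit foreign parts. Lower in a hierarchy this method fails. All admissible parameters satisfy

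$$\sigma_2=\dots=\sigma_d=0. \tag{3}$$

The reason is that inhibition runs in both directions. A crowd of foreign strokes can silence all but one of the letters of a word. The surviving letter keeps the word active, and the resulting illegal state is stable. Theorem 4 shows that this happens for every positive strength of inhibition.

# 4 Slowing down with depth

For $d\ge2$, all admissible parameters satisfy

$$\tau\ge(1-1/k)^{3(d-1)}\,k^{(d-1)(d+2)}. \tag{4}$$

This is Theorem 5. Together with (2), it determines the best relaxation time up to a factor that depends only on $d$.

Two demands conflict here. To exclude foreign features on level $l$, the levels above must return strong feedback to a single active part. To keep the tree stable, they must return only weak feedback to differences between parts. Hence the feedback must come from a nearly unstable uniform mode. This costs a factor of about $k^{2l+1}$ at each level $2\le l<d$, and the factors multiply.

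The proof uses only hierarchies of disjoint trees, whose number depends on the parameters. The slowing therefore does not come from confusion between similar wholes.

# 5 Networks with arbitrary synapses

Some slowing remains when every synapse may be fitted to the hierarchy. Keep one neuron per feature and no self-connections, but allow any symmetric weights except synapses between wholes and leaves. Suppose that the network has the enforcement property, and that each $T_a$ is the active set of a stable state with all other neurons strictly below threshold. For $d\ge2$, Theorem 6 gives a hierarchy for which every such network has a whole with

$$\tau>\frac{k^d}{1100\,d}. \tag{5}$$

The excluded synapses matter. If they are allowed, all descendants of a whole can be treated as its immediate parts, and (2) with $d=1$ gives a bounded relaxation time.

# 6 Example: four parts per feature

Let $k=4$. With two layers, the parameters $\beta_0=\sigma_1=2$, $\beta_1=1/20$, $\gamma_1=1/4$ are admissible and give $\tau<2$. For deeper networks, (4) gives the following lower bounds.

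| Layers | $\tau$ is at least | With a 10 ms neuronal time constant |
|---|---|---|
| 3 | 108 | 1 second |
| 4 | 186,624 | 31 minutes |
| 5 | $5.1\times10^9$ | 1.6 years |

# 7 Discussion

The relaxation time measures how slowly the analog activities settle. The correct set of neurons may become active sooner. However, $\tau$ also measures fine tuning: multiplying all synapses by more than $\tau/(\tau-1)$ makes every stored tree unstable. A five-layer network in the example cannot tolerate a gain increase of one part in a billion.

We have determined the exponent for the stacked model with regular trees. For arbitrary synapses, a gap remains between (5) and (2). Our bounds do not address asymmetric synapses or additional interneurons.

# A Appendix: Permitted sets in a hierarchy

Call $S$ *permitted* if $Q_S$ is positive definite, and *forbidden* if $Q_S$ has a negative eigenvalue. The steady-state conditions at neuron $v$ are $(Qx-B)_v\ge0$, with equality if $x_v>0$. A silent neuron is *subthreshold* if the inequality is strict. We write $X_l$ for the sum of $x$ over level $l$, and likewise for other vectors.

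From [2], the function $E=\frac12x^TQx-B^Tx$ decreases along trajectories except at steady states, and the active set of a stable steady state contains no forbidden set. We also use the following criterion.

**Stability criterion.** *A steady state is stable if all neurons outside some permitted set $S$ are subthreshold.*

Indeed, for $x+h\ge0$ we have $E(x+h)-E(x)=(Qx-B)^Th+\frac12h^TQh$. The first term is at least a positive multiple of $|h_{S^c}|$, and $Q_S$ is positive definite. So $x$ is a strict local minimum of $E$.

## A.1 Uniform and balanced modes

Fix $T=T_a$, and let $U_l$ consist of its levels $0,\dots,l$. In this subsection assume $\sigma_l=0$ for $l\ge2$. Note that $\sigma_1$ does not occur in $Q_T$.

A vector is *uniform* if it is constant on each level, and *balanced* if it sums to zero on each level. These two subspaces are orthogonal complements, and both are invariant under $Q_{U_l}$. In the basis of normalized level indicators, $Q_T$ acts on uniform vectors as a tridiagonal matrix $M$. Its diagonal entries are $D_l=1+\beta_l(k^l-1)$, and its off-diagonal entries are $-\sqrt k\,\gamma_l$. It is positive definite exactly when the pivots

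$$p_0=1,\qquad p_l=D_l-k\gamma_l^2/p_{l-1} \tag{6}$$

are positive. In that case, completing squares gives, for uniform $y$,

$$y^TQy=\sum_{l=0}^d\frac{(p_lY_l-\gamma_{l+1}Y_{l+1})^2}{k^lp_l}, \tag{7}$$

where the term $\gamma_{d+1}Y_{d+1}$ is zero. Inverting the same triangular factorization gives

$$(M^{-1})_{ii}=\frac1{p_i}\sum_{l=i}^d\ \prod_{j=i+1}^l\rho_j,\qquad \rho_j=\frac{D_j-p_j}{p_j}. \tag{8}$$

When $T$ is permitted, let $G_l$ be the level-$l$ block of $Q_{U_l}^{-1}$. It is positive definite, and $G_l\mathbf 1=\mathbf 1/p_l$.

## A.2 Trees as permitted sets

Choose

$$\begin{gathered}\beta_0=\sigma_1=2,\qquad \beta_1=1/k,\qquad \beta_l=2/3,\quad\sigma_l=0\quad(l\ge2),\\ p_l=\frac1{64k^{l+1}}\quad(1\le l<d),\qquad p_d=\frac1{64},\end{gathered} \tag{9}$$

and define $\gamma_l>0$ by (6). Since $D_l\le k^l$, we have $k\gamma_l^2\le1/64$ for $l\ge2$.

**Theorem 1.** *With the parameters (9), each tree is permitted, every entry of every $G_l$ is positive, and (2) holds.*

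*Proof.* On balanced vectors, $Q_{U_l}$ acts as the matrix $H$ on levels $1,\dots,l$ that has diagonal entries $1-\beta_j\ge1/3$, entries $-\gamma_j$ on the edges of the tree, and zeros elsewhere. Each off-diagonal block of $H$ has norm at most $1/8$, so $\lambda_{\min}(H)\ge1/3-1/4=1/12$. The pivots are positive, so $T$ is permitted.

The inverse of a positive definite matrix with nonpositive off-diagonal entries is entrywise nonnegative. Let $K$ be the level-$l$ block of $H^{-1}$. Then $K\ge0$ entrywise, and $K\mathbf 1=h\mathbf 1$ with $h\le12$. Since $K$ and $G_l$ agree on $\mathbf 1^\perp$,

$$G_l=K+(1/p_l-h)\,\mathbf 1\mathbf 1^T/k^l\qquad(l\ge1).$$

This has positive entries, as does $G_0=1$.

Finally, $\tau\le\max(12,\operatorname{tr}M^{-1})$. By (8), the trace is a sum of $(d+1)(d+2)/2$ terms, each at most

$$\prod_{j=1}^d\frac{D_j}{p_j}\le2\cdot64^d\,k^{2(2+\dots+d)}=2\cdot64^d\,k^{(d-1)(d+2)}.$$

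Here we used $D_1\le2$. $\square$

## A.3 Enforcement and completion

**Theorem 2.** *The parameters (9) are admissible. Every nonzero stimulus supported on $T_a$ has a stable steady state with active set $T_a$ and all other neurons subthreshold.*

*Proof.* Let $a$ be active at a stable steady state. We show by induction that the active neurons on levels $0,\dots,l$ are exactly those of $U_l$. For $l=0$ this holds because two wholes form a forbidden set.

Assume it for $l-1$. Some level-$l$ neuron $v\in T$ is active. Otherwise $U_{l-1}$ would receive no excitation from outside, and its nonzero activity vector $y$ would satisfy $y^TQy\le0$.

Suppose a foreign neuron $f$ on level $l$ is also active. If $l=1$, then $\{a,f\}$ is forbidden. If $l\ge2$, let $u$ be the parent of $v$ in $T$. Eliminating $U_{l-1}$ from $U_{l-1}\cup\{v,f\}$ leaves the Schur complement

$$\begin{pmatrix}1-\gamma_l^2(G_{l-1})_{uu}&2/3\\2/3&1\end{pmatrix}.$$

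We have

$$\gamma_l^2(G_{l-1})_{uu}\ge\frac{\gamma_l^2}{k^{l-1}p_{l-1}}=\frac{D_l-p_l}{k^l}\ge\frac23 .$$

The determinant is therefore at most $1/3-4/9<0$, and the set is forbidden. So no such $f$ exists.

Now $r=Q_{U_l}x_{U_l}$ vanishes above level $l$. It is nonnegative on level $l$, since the input from the stimulus or from level $l+1$ is nonnegative. It is nonzero because $x_a>0$. The activities on level $l$ of $T$ are given by $G_lr$, and so are all positive. This completes the induction.

For the second claim, let $x=Q_T^{-1}B$ on $T$, and let $x=0$ elsewhere. The leaves have activities $G_dB>0$. For $l<d$, the activities on level $l$ are $G_l$ applied to the input from level $l+1$. By induction they are positive, and summing them gives $p_lX_l=\gamma_{l+1}X_{l+1}$. A foreign neuron on level $l<d$ thus receives input at most

$$\gamma_{l+1}X_{l+1}-\beta_lX_l=(p_l-\beta_l)X_l<0.$$

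A foreign leaf receives at most $-\beta_dX_d<0$. The stability criterion applies. $\square$

## A.4 Bounded activity

**Theorem 3.** *With the parameters (9), $x^TQx>0$ for every nonzero $x\ge0$. Hence every trajectory is bounded and approaches the set of steady states.*

*Proof.* The terms of $x^TQx$ within level $0$ sum to at least $X_0^2$, with equality when at most one whole is active. The other terms are affine in the level-$0$ activities. We may therefore move all of $X_0$ to one whole $a$ without increasing the form.

Write $x=y+z$, with $y$ supported on $T_a$ and $z$ outside it. If $z=0$, Theorem 1 applies. Otherwise put $r_l=p_lY_l-\gamma_{l+1}Y_{l+1}$. Discarding the balanced component of $y$, and using (7) and $\beta_l\ge p_l$, we get

$$y^TQy+2z^TQy\ge\sum_{l=1}^{d-1}\Big(\frac{r_l^2}{k^lp_l}+2Z_lr_l\Big)\ge-\sum_{l=1}^{d-1}\frac{Z_l^2}{64k}.$$

Also,

$$z^TQz\ge\sum_{l=1}^d\beta_lZ_l^2-2\sum_{l=1}^{d-1}\gamma_{l+1}Z_lZ_{l+1}\ge\sum_{l=1}^d\beta_lZ_l^2-\frac18\sum_{l=1}^{d-1}\Big(\frac{Z_l^2}k+Z_{l+1}^2\Big).$$

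In the sum of these bounds, every $Z_l^2$ has a positive coefficient. So $x^TQx>0$, and $E$ has bounded sublevel sets in the orthant. LaSalle's principle gives the last claim. $\square$

## A.5 Constructing illegal steady states

In A.5 and A.6 the parameters are arbitrary, subject to $T$ being permitted, and hierarchies consist of disjoint trees.

**Lemma 1.** *Let $x\ge0$ be supported on $T$, with $x_v>0$. Suppose that $(Qx)_u=0$ for all active $u\ne v$, and $(Qx)_u\ge0$ for all proper ancestors $u$ of $v$. Then all ancestors of $v$ are active.*

*Proof.* Otherwise let $u$ be the lowest silent ancestor, and let $w$ be its part on the path to $v$. Remove $w$ and its descendants from $T$, leaving a set $R$. Then $x_R^T(Qx)_R=0$. The only excitatory synapse between $R$ and $T\setminus R$ ends at the silent neuron $u$. Hence $x_R^TQ_Rx_R\le0$, so $x_R=0$. But then $(Qx)_u=-W_{uw}x_w<0$, a contradiction. $\square$

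For $v\in T$ on level $j\ge1$, define the *response* $x^v$ by minimizing $x^TQx$ over nonnegative $x$ supported on $U_{j-1}\cup\{v\}$ with $x_v=1$. It satisfies the steady-state conditions on $U_{j-1}$. By Lemma 1 all ancestors of $v$ are active, including $a$. Lateral inhibition then makes every foreign neuron on levels $0,\dots,j$ subthreshold.

For the next two lemmas, fix $2\le l\le d$ and **assume $\sigma_j=0$ for all $j>l$**. Put $\delta_j=1-\beta_j$. Designate a first part for every non-leaf feature. Following first parts down to a leaf gives a *chain*. For $j\ge l$, the form

$$\sum_{i=j}^d\delta_iz_i^2-2\sum_{i=j}^{d-1}\gamma_{i+1}z_iz_{i+1}$$

is positive definite, being half the value of $Q$ on two disjoint chains of $T$ carrying $z$ and $-z$. Its minimum for given $z_j$ is $c_jz_j^2$, where

$$c_d=\delta_d>0,\qquad c_j=\delta_j-\gamma_{j+1}^2/c_{j+1}>0. \tag{10}$$

**Lemma 2.** *Let $g=\gamma_l+\sigma_l$. For a nonzero vector $y$ on $U_{l-1}$, let $\hat y$ be its restriction to level $l-1$ with the mean subtracted. Then $y^TQy>(kg^2/c_l)\,|\hat y|^2$.*

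*Proof.* For each $u\in T$ on level $l-1$, give every part of $u$ the value $g\hat y_u/c_l$. Continue down the chains of these parts with the minimizing values. Each level from $l$ to $d$ sums to zero, so the uniform inhibition terms involving these levels vanish. The value of $Q$ on the extended vector is $y^TQy-(kg^2/c_l)|\hat y|^2$. This is positive because $T$ is permitted. $\square$

The next lemma shows that a stimulus at the leaves can control level $l$.

**Lemma 3.** *Let $x\ge0$ be supported on $S\cup C$, where $S\subseteq U_{l-1}$ and $C$ is the active set on level $l$. Suppose that each of the levels $0,\dots,l$ has an active neuron, and that:*

1. *the steady-state conditions hold on $S$, and all other neurons above level $l$ are subthreshold;*
2. *$(Wx)_v<0$ for every $v$ on level $l$;*
3. *$Q_{S\cup C}$ is positive definite after its diagonal entries in $C$ are reduced by $\delta_l-c_l$.*

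*Then, after finitely many disjoint trees are added, some stimulus has a stable steady state that agrees with $x$ on levels $0,\dots,l$.*

*Proof.* We extend $x$ one level at a time. Suppose it is supported on levels $0,\dots,j$, where $l\le j<d$, and that $Wx<0$ on level $j$. For each active $v$ on level $j$, give its first part the activity $(x_v-(Wx)_v)/\gamma_{j+1}>0$. This puts $v$ at steady state. It does not affect the rest of level $j$, since $\sigma_{j+1}=0$.

Next add $m$ new trees. In each, give one neuron on level $j+1$ the activity $\eta=\beta_jX_j/(2\gamma_{j+1})$. All new neurons on levels $0,\dots,j$ are subthreshold. Every neuron on level $j+1$ now receives input at most $\gamma_{j+1}X_j-\beta_{j+1}(m-1)\eta$. For large $m$ this is negative, and the construction continues.

At level $d$, put $B_v=x_v-(Wx)_v>0$ for active leaves, and $B_v=0$ otherwise. The result is a steady state. Let $A$ be the union of $S$ and the active set. Every neuron outside $A$ is subthreshold.

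It remains to show that $A$ is permitted. Below level $l$, it consists of disjoint chains. Each either hangs from a member of $C$ or has no parent in $A$. Discard the nonnegative terms $\beta_jZ_j^2$, $j>l$, from $z^TQ_Az$, and eliminate the chains from the bottom. The pivots are the positive numbers $c_j$, and the remaining matrix is the one in condition 3. $\square$

## A.6 Constraints on admissible parameters

**Theorem 4.** *Admissible parameters have $\sigma_l=0$ for all $l\ge2$.*

*Proof.* Otherwise take the largest $l\ge2$ with $\sigma_l>0$, and drop the subscript $l$ from $\beta,\gamma,\sigma,c$. Put $m=\lfloor\gamma/\sigma\rfloor+1$. Choose $u\in T$ on level $l-1$ and a part $v$ of $u$, and let $S=U_{l-2}\cup\{u\}$.

Above level $l$, use the activities $\theta x^u$, with $\theta>0$ small. On level $l$, give activity $1$ to $m$ foreign neurons in distinct trees, and give $v$ the activity

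$$t=\frac{\sigma m+\theta(Qx^u)_u}{\gamma}.$$

This puts $u$ at steady state, and $t>1$ for small $\theta$. Any other neuron on level $l-1$ receives input at most

$$\gamma-\sigma(t+m-1)+O(\theta)\le\gamma-\sigma m+O(\theta)<0 .$$

Every neuron on level $l$ receives at most $\gamma\theta-\beta<0$. So conditions 1 and 2 of Lemma 3 hold.

For $y$ on $S$ and $z$ on $C$, the form in condition 3 is

$$y^TQy+c|z|^2+\beta Z_l^2-2y_u\Big(\gamma z_v-\sigma\sum_{f\ne v}z_f\Big)\ \ge\ y^TQy-\frac{\gamma^2+m\sigma^2}{c}\,y_u^2 .$$

The left side is positive if $y=0$ and $z\ne0$. If $y\ne0$, then $|\hat y|^2=(1-k^{1-l})y_u^2\ge y_u^2/k$, so Lemma 2 gives $y^TQy>(\gamma+\sigma)^2y_u^2/c$. Since $m\sigma^2\le\gamma\sigma+\sigma^2$, the right side is positive.

Lemma 3 now yields a stable steady state in which $a$ and foreign neurons are active together. This contradicts enforcement. $\square$

**Theorem 5.** *If $d\ge2$, all admissible parameters satisfy (4).*

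*Proof.* By Theorem 4, A.1 applies, and Lemmas 2 and 3 hold for every $2\le l\le d$. Put $\kappa=1-1/k$.

*Enforcement requires strong feedback.* Take $v\in T$ on level $l\ge2$, with parent $u$. To the response $x^v$, add $m$ foreign level-$l$ neurons in distinct trees, each with activity $\beta_{l-1}X_{l-1}/(2\gamma_l)$. With $S=U_{l-1}$, condition 1 of Lemma 3 holds, and so does condition 2 for large $m$. The form in condition 3 is

$$y^TQy-2\gamma_ly_uz_v+c_l|z|^2+\beta_lZ_l^2 .$$

It is positive definite if $\gamma_l^2(G_{l-1})_{uu}<c_l$. Enforcement therefore requires

$$\gamma_l^2(G_{l-1})_{uu}\ge c_l. \tag{11}$$

*The feedback must come from the uniform mode.* In Lemma 2, minimize over the coordinates above level $l-1$. This shows that the eigenvalues of $G_{l-1}$ on $\mathbf 1^\perp$ are less than $c_l/(k\gamma_l^2)$. Hence

$$(G_{l-1})_{uu}\le\frac1{k^{l-1}p_{l-1}}+\frac{c_l}{k\gamma_l^2}.$$

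With (11) and (6), this gives

$$D_l-p_l=\frac{k\gamma_l^2}{p_{l-1}}\ge\kappa k^lc_l\qquad(2\le l\le d). \tag{12}$$

Applying Lemma 2 to a balanced vector supported on level $l-1$ gives $k\gamma_l^2/c_l<\delta_{l-1}$. Substituting into (12) and (10), and shifting the index, we obtain

$$p_l\le\frac{\delta_l}{\kappa k^{l+1}}\quad(1\le l<d),\qquad c_l\ge\kappa\delta_l\quad(2\le l<d). \tag{13}$$

*Completion bounds the last pivot.* Take the hierarchy consisting of $T$ alone, and a unit stimulus at one leaf $v$. The minimizer $x$ of $E$ on the orthant is a nonzero stable steady state, and $x_v=x^TQx>0$. By Lemma 1, $a$ is active. By completion, all neurons are active, so column $v$ of $G_d$ is positive.

Thus $G_d$ is a positive matrix with row sums $1/p_d$, and its largest eigenvalue is $1/p_d$. Its inverse is a Schur complement, so it is bounded above, as a quadratic form, by the leaf block $\delta_dI+\beta_d\mathbf 1\mathbf 1^T$. Comparing smallest eigenvalues gives $p_d\le\delta_d=c_d$.

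*The factors multiply.* From this bound, (12), (13) and $D_1\ge\delta_1$,

$$\rho_1\ge\kappa k^2-1\ge\kappa^2k^2,\qquad \rho_l\ge\kappa^3k^{2l+1}\quad(2\le l<d),\qquad \rho_d\ge\kappa k^d .$$

By (8),

$$\tau\ge(M^{-1})_{00}\ge\prod_{l=1}^d\rho_l\ge\kappa^{3(d-1)}k^{2+(d^2-4)+d}=\kappa^{3(d-1)}k^{(d-1)(d+2)}.\qquad\square$$

## A.7 Arbitrary synapses

**Theorem 6.** *For all $d,k\ge2$ there is a hierarchy with the following property. Let $W$ be any symmetric matrix on its features, with zero diagonal and no synapses between wholes and leaves. Suppose that enforcement holds, and that each $T_a$ is the active set of a stable steady state, for some stimulus, with all other neurons subthreshold. Then some whole satisfies (5), where $\tau=\infty$ if $Q_{T_a}$ is singular.*

*Proof.* Put $N=k^d$ and $\lambda=1100d/N$. Let the wholes be all $N$-element subsets of $\{1,\dots,n\}$. The parts of a feature are obtained by cutting it, in increasing order, into $k$ equal blocks. Suppose that for all large $n$ there is a network as in the statement with $\lambda_{\min}(Q_{T_a})\ge\lambda$ for every $a$.

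*A tree with a foreign leaf is not permitted.* Let $x$ be the given steady state for a tree $T$, and let $f$ be a foreign leaf. Set $x'=x+\eta(e_f-Q_T^{-1}Q_{T,f})$ for small $\eta>0$, and raise $B_f$ to $(Qx')_f$. Then $x'$ is a steady state with active set $T\cup\{f\}$ and all other neurons subthreshold. By enforcement and the stability criterion, $T\cup\{f\}$ is not permitted.

*Reduction to homogeneous weights.* Consider the following types of pairs, for $1\le j<d$:

- two leaves;
- two level-$j$ features, one entirely to the left of the other;
- a level-$j$ feature and a leaf to its left;
- a level-$j$ feature and a leaf to its right;
- a level-$j$ feature and its $i$th leaf.

Among the first $n-N$ leaves, every subset of the appropriate size is a feature. Each type thus defines a finite coloring of subsets of a fixed size, by the corresponding entry of $Q$ clipped to $[-2,2]$ and rounded to precision $\varepsilon$. Ramsey's theorem [8] says that, for large $n$, some $N+1$ of these leaves are homogeneous for all the colorings. Let $f$ be the first of them, and let $T$ be the tree on the others.

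Every type occurs inside $T$, where $|Q_{uv}|\le1$. We can therefore let $\varepsilon\to0$ and take a convergent subsequence of the matrices $Q_{T\cup\{f\}}$. In the limit, pairs of the same type have equal entries, $\lambda_{\min}(Q_T)\ge\lambda$, and $Q_{T\cup\{f\}}$ is not positive definite.

*Bounds on the weights.* Write $1-\delta$ for the entry between two leaves, so that $0<\delta\le2$. Fix a level $1\le j<d$ of $T$, with $q=k^j$ features of $s=N/q$ leaves each. Let $L$ and $R$ be the entries between such a feature and leaves to its left and right. Let $w$ be the sum of its entries with its own leaves.

A zero-sum vector $y$ on the leaves has $y^TQy=\delta|y|^2$. A zero-sum vector on level $j$ has $y^TQy\le2|y|^2$. Apply the Cauchy–Schwarz inequality for $Q_T$ to one feature and the vector equal to $1$ on its leaves and $-1$ on those of a neighbor. This gives

$$(w-sL)^2\le2s\delta,\qquad (w-sR)^2\le2s\delta. \tag{14}$$

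We claim that

$$q(L-R)^2\le512\,\delta/N. \tag{15}$$

For $q\le8$ this follows from (14). Otherwise take three consecutive groups of $r=\lfloor q/3\rfloor\ge q/4$ features. Let $\phi_i$ be the indicator of group $i$, and $\psi_i$ that of its leaves. Then

$$(\phi_1-\phi_2)^TQ(\psi_2-\psi_3)-(\phi_2-\phi_3)^TQ(\psi_1-\psi_2)=r^2s(R-L).$$

Each of the two terms has absolute value at most $\sqrt{4r\cdot2rs\delta}$. Hence $(L-R)^2\le32\delta/(r^2s)$, which implies (15).

*Comparison with an average leaf.* Let $z$ equal $1$ at $f$, $-1/N$ on the leaves of $T$, and zero elsewhere. Then $z^TQz\ge\delta$. The vector $h=(Qz)_T$ equals $-\delta/N$ on the leaves. It vanishes at the whole, which has no synapses with leaves. At a level-$j$ feature with $t$ leaves of $T$ to its right, it equals

$$\frac{t(L-R)+sL-w}{N}.$$

By (14) and (15), level $j$ contributes at most $1028\,\delta/N$ to $|h|^2$. The leaves contribute at most $2\delta/N$. The Schur complement of $Q_T$ in $Q_{T\cup\{f\}}$ is therefore

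$$z^TQz-h^TQ_T^{-1}h\ge\delta\Big(1-\frac{1028\,d}{N\lambda}\Big)>0 .$$

So $Q_{T\cup\{f\}}$ is positive definite, a contradiction. $\square$
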